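# Sharp Variance Bounds for Signed Root Simulation of Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kharroubi and Sweeting (2010) expressed the normalizing constant, expectations and marginal densities of a regular posterior as Laplace-type factors multiplied by corrections that can be simulated through signed root log-likelihood ratios. We show that their importance weights can have infinite variance in a two-parameter logistic regression. We then obtain a version of their three formulae in which each signed root is normalized by a one-dimensional integral. For every log-concave posterior density in $d$ dimensions, the new weights have relative variance at most $2^{d-1}(d-1)!-1$, and this value is attained. No differentiability, interior mode or large sample is required. Sharp bounds are also found for all higher integer moments, for heavy-tailed densities that are negative powers of convex functions, and under conditional independence. For regular log-concave posteriors of fixed dimension, the relative variance is $O(n^{-1})$ in the sample size $n$.

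**Keywords:** Bayesian computation; Berwald's inequality; Importance sampling; Log-concavity; Profile likelihood; Signed root log-likelihood ratio

## 1 Introduction

Signed root log-likelihood ratios transform a regular likelihood function to standard normal form, and they underlie many accurate posterior approximations (Sweeting, 1995, 1996). Kharroubi and Sweeting (2010), henceforth KS, turned this transformation into an importance sampler. Their Theorem 1 gives exact formulae for the normalizing constant, posterior expectations and marginal densities, each containing a correction factor to be found by simulation. Kharroubi and Sweeting (2016) and Kharroubi (2018) later reduced the cost of the method by exponential tilting.

These formulae require a smooth likelihood with a nondegenerate interior maximum. They give no finite-sample bound on the correction factors or on the variance of their estimators. Recent guarantees for related methods also rely on smoothness and approximate normality near the modes. Schillings *et al.* (2020) analyse importance sampling from the Laplace approximation. Egéa *et al.* (2026) allow finitely many nondegenerate modes and obtain relative variance $O(n^{-1})$ under Gaussian tail domination. Katsevich and Katsevich (2026) construct approximations of arbitrary order in growing dimension under bounds on derivatives.

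Guarantees for general log-concave densities have come from different algorithms. They include universal rejection methods in one dimension (Devroye, 1984) and Markov chain methods whose cost is polynomial in the dimension (Lovász and Vempala, 2006). In fixed dimension one can also use rejection after rounding a level set by an ellipsoid; see Chewi *et al.* (2024).

Here we give a form of Theorem 1 of KS that involves no derivatives, and we determine exactly the worst-case moments of its weights over all log-concave posteriors. The largest possible relative variances in dimensions 2, 3 and 4 are 1, 7 and 47. The corresponding worst case for the KS sampler is infinite already in dimension 2. We also bound the correction factors by constants that depend only on the dimension. The results cover logistic, probit, Poisson and quantile regression with log-concave priors and convex constraints, for any data that give a proper posterior.

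Several ingredients are borrowed. Ruli *et al.* (2016) improve the Laplace approximation by successive one-dimensional normalizations. For a uniform posterior our sampler is a continuous form of the estimator of Knuth (1975), and is close to the table sampler of Chen *et al.* (2006). Betke and Henk (1993) approximate volumes by products of successive widths. Our proofs use the inequality of Berwald (1947) and its extensions to log-concave and more general measures (Alonso-Gutiérrez *et al.*, 2020; Langharst and Putterman, 2025). Applying those extensions to each coordinate in turn would give a bound of order $\exp(Cd^2)$. The step that yields the exact constant is an induction on the volumes of level sets, given in Lemma 2. To our knowledge this step and the resulting moment bound are new.

Section 2 exhibits the failure of the original weights and constructs the sampler. Section 3 states the results, and §4 discusses their limitations. Proofs are in Appendices A–D.

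## 2 Importance sampling based on normalized signed roots

We recall the KS construction in §2.1 and modify it in §2.2. The classes of posterior density to be studied are defined in §2.3.

### 2.1 Signed roots and their weights

As in KS, write $\theta=(\theta^1,\dots,\theta^d)$, $\theta_i=(\theta^1,\dots,\theta^i)$ and $\theta^{(i)}=(\theta^i,\dots,\theta^d)$. Let $F=L\lambda$ be the product of the likelihood and the prior density. Throughout, $F$ is bounded, continuous and positive on an open convex set $\Omega\subset\mathbb R^d$, is zero elsewhere, and has finite integral $c$. The posterior density is $p(\theta|y)=F(\theta)/c$. Every log-concave density has a version of this form.

Define the profiles
$$F_i(\theta_i)=\sup_{\theta^{(i+1)}}F(\theta),\qquad F_0=\sup F,\qquad F_d=F .$$
The suprema need not be attained. With the prior absorbed into the likelihood, the signed roots satisfy
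$$\exp\{-\tfrac12 (r^i)^2\}=F_i(\theta_i)/F_{i-1}(\theta_{i-1}),\qquad \tfrac12\|r(\theta)\|^2=\log\{F_0/F(\theta)\}. \tag{1}$$
In a regular model $r^i$ takes the sign of $\theta^i$ minus its conditional maximizer. Our construction uses only $|r^i|$.

Under a uniform prior, the KS sampler draws $r(\theta)$ from the standard normal distribution and assigns the weight
$$h(\theta)=\prod_{i=1}^d\{-r^i/l_i(\theta_i)\},\qquad l_i=\partial\log F_i/\partial\theta^i . \tag{2}$$
The first formula of their Theorem 1 is $c=(2\pi)^{d/2}|J|^{-1/2}L(\hat\theta)\lambda(\hat\theta)k_{\rm KS}$. Here $\hat\theta$ maximizes $L$, $J$ is the observed information, and $k_{\rm KS}$ is a known multiple of the mean of $h$.

Log-concavity does not control $k_{\rm KS}$. As $\epsilon\downarrow0$, it tends to zero for $\log L=-\theta^4-\epsilon\theta^2$ and to infinity for $\log L=-(\epsilon^2+\theta^2)^{1/2}$, where $\theta$ is scalar. Nor does log-concavity control the weights.

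EXAMPLE 1. *Logistic regression*

Let $\sigma(t)=(1+e^{-t})^{-1}$. Three binary observations and a uniform prior give
$$F(t,x)=\sigma(t+x)\,\sigma(t-x)\,\sigma(-t/2),\qquad \theta=(t,x).$$
This function is integrable, and $\log F$ has a negative definite Hessian everywhere. The assumptions of Theorem 1 of KS therefore hold. The conditional maximizer of $x$ is zero.

Consider the strip $|x|\le1$ as $t\to\infty$. There $-\partial^2\log F/\partial x^2$ lies between positive multiples of $e^{-t}$. Hence the second signed root is of exact order $e^{-t/2}|x|$, and $|l_2|$ is of exact order $e^{-t}|x|$. The second factor in (2) is thus of exact order $e^{t/2}$. The first factor tends to infinity, because $r^1\to\infty$ and $l_1\to-1/2$.

Since $F$ is of exact order $e^{-t/2}$ on the strip, $\int Fh\,d\theta=\infty$. This integral is proportional to the second moment of $h$ under the KS sampler, so the weights have infinite variance.

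Lemma 2 of KS gives a sufficient condition for finite variance, but it requires $\prod_i|l_i|$ to be nonzero outside a neighbourhood of the mode. When $d\ge2$ this product vanishes on the whole surface of conditional maxima of $\theta^d$.

### 2.2 Construction of the sampler

Define
$$Z_i(\theta_{i-1})=\int\frac{F_i(\theta_{i-1},x)}{F_{i-1}(\theta_{i-1})}\,dx,\qquad
\bar r^i(\theta_i)=\Phi^{-1}\left\{\frac1{Z_i}\int_{-\infty}^{\theta^i}\frac{F_i(\theta_{i-1},x)}{F_{i-1}(\theta_{i-1})}\,dx\right\}, \tag{3}$$
where $\Phi$ is the standard normal distribution function. We call $\bar r^i$ the *normalized signed root*. When the $Z_i$ are finite, $\bar r$ is a triangular bijection from $\Omega$ onto $\mathbb R^d$. In the setting of KS, a change of variable shows that $(2\pi)^{-1/2}Z_i$ is the average of the $i$th factor in (2) over a standard normal $r^i$.

One draw is generated as follows.

1. Draw independent standard normal variables $R^1,\dots,R^d$.
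2. For $i=1,\dots,d$, compute $Z_i(\theta_{i-1})$ and solve $\bar r^i(\theta_i)=R^i$ for $\theta^i$.
3. Return $\theta$ with weight $w=Z_1\cdots Z_d$.

The $d$ integrals are one-dimensional and are not nested. The conditional density of $\theta^i$ is $F_i/(F_{i-1}Z_i)$, so the importance density is
$$g(\theta)=F(\theta)/\{F_0\,w(\theta)\}. \tag{4}$$
Write $W=w/E_g(w)=p(\theta|y)/g(\theta)$ for the weight scaled to have mean one. The average of $F_0w$ over $N$ independent draws is unbiased for $c$, with relative variance $\operatorname{var}_g(W)/N$.

### 2.3 Shape and dependence

We call $F$ *unimodal* if all the sets $\{F>u\}$ are convex. For $t\ge0$ put
$$G_\beta(t)=(1+t/\beta)^{-\beta},\qquad G_\infty(t)=e^{-t}.$$
For $d<\beta\le\infty$, let $\mathcal C_\beta$ be the class of functions $F=F_0G_\beta(\psi)$ with $\psi$ convex. Thus $\mathcal C_\infty$ is the log-concave class, while finite $\beta$ admits multivariate Student densities. All these functions are unimodal. We write $Y_\alpha$ for a positive random variable with survival function $G_\alpha$, so that $Y_\infty$ is standard exponential.

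An *elimination forest* for $F$ is a rooted forest on $\{1,\dots,d\}$ with two properties. Every parent has a smaller index than its children. Also, $F$ is a product of nonnegative factors on $\mathbb R^d$, each involving only one vertex and its ancestors. Let $d_i$ be the number of vertices in the subtree rooted at $i$.

The path $1\to2\to\cdots\to d$ is an elimination tree for every $F$, with $d_i=d-i+1$. Other trees record conditional independence.

## 3 Exact formulae and sharp bounds

The main result is given in §3.1. We treat marginal densities in §3.2, nearly normal posteriors in §3.3, and other profile-based schemes in §3.4.

### 3.1 The correction factors

Put $w_i=\prod_{j>i}Z_j$, so that $w_0=w$. Let $\omega_i(\theta_i)$ be the value of $w_i$ at the point that has first components $\theta_i$ and satisfies $\bar r^{i+1}=\cdots=\bar r^d=0$. Let $\theta^\circ$ solve $\bar r(\theta^\circ)=0$. For a posterior-integrable function $v$ with $v(\theta^\circ)\ne0$, write $\mu=E\{v(\theta)|y\}$ and define
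$$k=\frac{E_g(w)}{\omega_0},\qquad k^*=\frac{E_g(vw)}{v(\theta^\circ)\omega_0},\qquad k_i(\theta_i)=\frac{E_g(w_i\mid\theta_i)}{\omega_i(\theta_i)} .$$
Finally, set
$$b_s(j)=\frac{j^s}{s(j-1)+1}.$$
The following theorem is proved in Appendix B.

THEOREM 1.

*(a) Suppose that the $Z_i$ are finite, as is always the case when $F$ is unimodal. Then*
$$c=F_0\,\omega_0\,k, \tag{5}$$
$$\mu=v(\theta^\circ)\,k^*/k, \tag{6}$$
$$p(\theta_i|y)=c^{-1}F_i(\theta_i)\,\omega_i(\theta_i)\,k_i(\theta_i). \tag{7}$$

*(b) Suppose that $F\in\mathcal C_\beta$ has an elimination tree with subtree sizes $d_i$, and let $Y=Y_{\beta-1}$. For every integer $s\ge2$,*
$$E_g(W^s)\le\frac{E\{Y^{s(d-1)}\}}{\{E(Y^{d-1})\}^s}\prod_{i=2}^d b_s(d_i). \tag{8}$$
*For each $\beta$ and each tree, some $F$ attains equality for all $s$. In particular, every log-concave $F$ satisfies the sharp inequality*
$$\operatorname{var}_g(W)\le2^{d-1}(d-1)!-1. \tag{9}$$

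*(c) If $F$ is log-concave then, for every $\theta\in\Omega$,*
$$W(\theta)\le d!\sum_{j=0}^d\frac{\{\|r(\theta)\|^2/2\}^j}{j!}, \tag{10}$$
*and*
$$\frac1{2^d\,d!}\le k\le\prod_{j=2}^d4^j j!\,. \tag{11}$$

*(d) If $F$ is log-concave and $1\le i<d$, then (9) holds for the conditional relative variance of $w_i$, and (11) holds for $k_i(\theta_i)$, with $d-i$ in place of $d$. These bounds apply at every $\theta_i$ with $F_i(\theta_i)>0$.*

Part (a) is elementary and has the same form as Theorem 1 of KS. The factor $\omega_i$ replaces their Gaussian determinant factor, and the two agree when $F$ is a normal likelihood with a uniform prior. The improvement lies in parts (b)–(d). Since $k_{\rm KS}$ is a known multiple of $c$, (9) also gives an estimator of the original correction factor with uniformly bounded relative variance.

The right side of (8) is finite exactly when $\beta>s(d-1)+1$. The variance is therefore finite throughout $\mathcal C_\beta$ if and only if $\beta>2d-1$.

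For log-concave $F$, the ratio estimator of $\mu$ has asymptotic variance
$$E_g\{W^2(v-\mu)^2\}\le\{E_g(W^3)\}^{1/2}\,[E\{(v-\mu)^4|y\}]^{1/2},$$
by the Cauchy–Schwarz inequality, and (8) bounds the first factor. If $A$ is an open convex set meeting $\Omega$, the theorem also applies to $F1_A$. The numerator $c\Pr(\theta\in A|y)$ of a posterior probability is then estimated with relative variance at most (9), however small the probability.

EXAMPLE 1. *Logistic regression (continued)*

Here $d=2$, so $\operatorname{var}_g(W)\le1$. The same bound holds for every two-parameter logistic regression with a log-concave prior and a proper posterior.

EXAMPLE 2. *Censored regression*

KS analyse a censored normal regression with coefficients $\beta_0,\beta_1$, scale $\sigma$ and prior density $\sigma^{-1}$. In the parameterization $(\beta_0\tau,\beta_1\tau,\tau)$ of Olsen (1978), where $\tau=1/\sigma$, the prior density is $\tau^{-3}$. With $f$ uncensored observations, $F$ is $\tau^{f-3}$ times normal densities and normal survival functions of linear forms. It is therefore log-concave when $f\ge3$. For every such data set with a proper posterior, $\operatorname{var}_g(W)\le7$.

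EXAMPLE 3. *State space models*

Suppose that a log-concave $F$ is a product of factors linking consecutive scalar states, and that $d+1$ is a power of two. Order the states by repeated bisection, as in nested dissection (George, 1973). The elimination tree is then binary, with $(d+1)2^{-j}$ subtrees of size $2^j-1$. Since $b_2(2^j-1)\le2^{j-1}$ and $\sum_{j\ge1}(j-1)2^{-j}=1$, inequality (8) gives
$$E_g(W^2)\le\binom{2d-2}{d-1}2^{d+1}\le8^d .$$
This ordering removes the factorial growth in (9).

### 3.2 Marginal densities

Formula (7) compares a marginal density with its profile. The next result bounds the discrepancy in terms of the number of parameters eliminated. Write $A\preceq B$ if $E\varphi(A)\le E\varphi(B)$ for every convex $\varphi$.

THEOREM 2. *Let $F\in\mathcal C_\beta$, $1\le i<d$ and $m=d-i$. If $X$ has density $\bar p_i=F_i/\int F_i$, then*
$$\frac{p(X|y)}{\bar p_i(X)}\preceq\frac{Y_{\beta-i}^m}{E(Y_{\beta-i}^m)}. \tag{12}$$
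*If $F$ is log-concave and $\Pr(X\in A)=a>0$, then*
$$\Pr(\theta_i\in A|y)\le a\sum_{j=0}^m\frac{\{\log(1/a)\}^j}{j!}. \tag{13}$$

This theorem follows directly from the known Berwald-type comparison recalled in Lemma 1. It turns tail areas of a normalized profile into guaranteed bounds on posterior tail areas, and it is needed in the proof of (11).

### 3.3 Nearly normal posteriors

The uniform bounds are compatible with vanishing variance in large samples.

THEOREM 3. *Let $F$ be log-concave and $0<\delta\le1$. Let $z=A(\theta-\theta^\dagger)$ for some point $\theta^\dagger$ and some lower triangular matrix $A$ with positive diagonal. Suppose that*
$$\left|\log\{F_0/F(\theta)\}-\tfrac12\|z\|^2\right|\le\delta(1+\|z\|)^3\quad\text{whenever }\|z\|\le\delta^{-1/4}. \tag{14}$$
*Then $\operatorname{var}_g(W)\le C_d\delta^2$ and $|k-1|\le C_d\delta$, where $C_d$ depends only on $d$.*

Suppose that the negative Hessian of $\log F$ at its mode has eigenvalues of order $n$, and that the third derivatives are $O(n)$ on a fixed neighbourhood of the mode. Factorizing that Hessian as $A^TA$ gives (14) with $\delta=O(n^{-1/2})$. The relative variance is then $O(n^{-1})$. No separate tail condition is needed, and (14) itself does not require differentiability.

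### 3.4 Other schemes based on profiles

The integrals in (3) can be avoided by sampling from slices, in the spirit of Neal (2003). Draw $\rho_1,\dots,\rho_d$ independently from the chi distribution with three degrees of freedom. At step $i$, draw $\theta^i$ uniformly from the interval $\{|r^i|<\rho_i\}$, and let $D_i$ be its length. Use the weight
$$\tilde w=\prod_{i=1}^d(\pi/2)^{1/2}D_i/\rho_i .$$
In a regular model this takes two inversions of the ordinary signed root per coordinate, as many as one antithetic pair in KS. The weight is constant for a normal posterior.

PROPOSITION 1. *If $F$ is log-concave, then $F_0E\{\tilde w\,v(\theta)\}=\int vF$ for every posterior-integrable $v$, and*
$$E(\tilde w^2)/\{E(\tilde w)\}^2\le\pi^d\,d!\,.$$

Factorial growth cannot be avoided by a different use of the same information. Define a *profile scheme* to be a sequential sampler with the following two properties. It draws $\theta^i$ from a density, supported where $F_i(\theta_{i-1},\cdot)>0$, that is determined by the earlier draws and the univariate functions $F_j(\theta_{j-1},\cdot)$, $j\le i$. It is also equivariant under increasing affine transformations of the separate coordinates. The sampler of §2.2 is one such scheme.

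PROPOSITION 2. *For every profile scheme there is a uniform posterior on a convex polytope for which the importance density $g$ satisfies*
$$\int\frac{p(\theta|y)^2}{g(\theta)}\,d\theta\ge\prod_{j=1}^d b_2(j)\ge\frac{d!}{2^{d-1}}.$$

Over log-concave posteriors, the worst-case second moment of our sampler is therefore within a factor $4^{d-1}$ of the best possible for a profile scheme.

## 4 Discussion

The KS weight measures the width of each profile through a derivative at one point, and a nearly flat profile can make this measure arbitrarily large. Replacing it by the integral $Z_i$ gives a weight that convexity alone controls. For log-concave posteriors, a sufficient number of draws for a prescribed relative standard error can then be fixed before the data are seen.

Because the prior is absorbed into $F$, the invariance of the KS scheme under general nonlinear triangular reparameterization is lost. One must choose a parameterization in which the shape assumption holds. Theorem 1 treats the profiles and their integrals as exactly computable, and Proposition 1 does the same for the interval endpoints. Numerical error has not been analysed.

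The constants in (8) and (9) are best possible, but we make no such claim for (11) or Proposition 1. The bounds are useful in the moderate dimensions considered by KS. For large $d$ they do not compete with polynomial-time Markov chain methods, and Proposition 2 shows that no profile scheme can do so uniformly over log-concave posteriors.

## Appendix A: Moment inequalities

We write $|K|$ for volume and use the following standard results.

**(G1)** *Brunn's theorem.* If a convex set has bounded $m$-dimensional parallel sections, the $m$th root of their volume is concave on the projection of the set.

**(G2)** Suppose that a bounded open convex set $K\subset\mathbb R^d$ projects onto an interval of length $D$ on a coordinate axis. Every section orthogonal to that axis then has volume $V$ with $VD\le d|K|$. This follows by joining the section to the two ends of $K$ by cones.

**(G3)** *Berwald (1947).* If $V^{1/(d-1)}$ is nonnegative and concave on an interval of length $D$, and $s\ge1$, then $D^{s-1}\int V^s\le b_s(d)(\int V)^s$. For $d=1$ we take $V=1$ on the interval, and equality holds.

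**(G4)** *Prékopa (1973); Borell (1975).* Let a probability density on a convex subset of $\mathbb R^N$ be a positive convex function raised to the power $-(\alpha+N)$, where $\alpha>0$. Alternatively, let it be log-concave and set $\alpha=\infty$. For convex sets $A,B$ of positive probability and $0<\tau<1$,
$$G_\alpha^{-1}[\Pr\{(1-\tau)A+\tau B\}]\le(1-\tau)G_\alpha^{-1}\{\Pr(A)\}+\tau G_\alpha^{-1}\{\Pr(B)\}.$$
Marginals of log-concave densities are log-concave.

**(G5)** *Karlin and Novikoff (1963).* Let $A$ and $B$ have the same finite mean. If $\Pr(A>z)-\Pr(B>z)$ is nonnegative below some point and nonpositive above it, then $A\preceq B$.

We also use Chebyshev's association inequality. For nonnegative functions of one random variable that are monotone in the same direction, the product of the means is at most the mean of the product. For two functions monotone in opposite directions the inequality is reversed.

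Let $F$ be unimodal, and put $K(u)=\{F>uF_0\}$ for $0<u<1$. This set is open, convex and of finite volume, so it is bounded. Define
$$I_s(F)=\int_0^1|K(u)|^s\,du,\qquad\text{so that}\quad I_1(F)=c/F_0 .$$

The first lemma is a convex-order form of the extensions of Berwald's inequality cited in §1. We include the usual crossing argument for completeness.

LEMMA 1. *Let $F\in\mathcal C_\beta$, $0\le i<d$ and $m=d-i$. Let $V(x,u)$ be the volume of the section of $K(u)$ at $\theta_i=x$, and let $(X,U)$ be uniform on $\{(x,u):0<u<F_i(x)/F_0\}$. Then*
$$V(X,U)/E\{V(X,U)\}\preceq Y_{\beta-i}^m/E(Y_{\beta-i}^m).$$

*Proof.* Write $F=F_0G_\beta(\psi)$, with $\psi=\infty$ outside $\Omega$. The convex function $\psi$ has a nonempty bounded strict sublevel set, so it grows at least linearly. As $\beta>d$, the profile $F_i$ is integrable and $(X,U)$ is well defined. Also $E\{V(X,U)\}=c/\int F_i<\infty$.

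Put $T=G_\beta^{-1}(U)$ and $\alpha=\beta-i$. The pair $(X,T)$ has density proportional to $-G_\beta'(t)$ on the projection of the convex set $\{(x,t,y):\psi(x,y)<t\}$. Thus (G4) applies with $N=i+1$. By (G1), $H=V(X,U)^{1/m}$ is a positive concave function of $(X,T)$.

Applying (G4) to the sets $\{H>z\}$ shows that
$$Q(z)=G_\alpha^{-1}\{\Pr(H>z)\}$$
is convex, with values in $[0,\infty]$ and $Q(0)=0$. Hence $Q(z)/z$ is nondecreasing.

Since $m<\alpha$, we can choose $a>0$ with $E\{(aY_\alpha)^m\}=E(H^m)$. The inequality $\Pr(H>z)\ge\Pr(aY_\alpha>z)$ is equivalent to $Q(z)/z\le1/a$, so it holds exactly on an initial interval. Now apply (G5) to $H^m$ and $(aY_\alpha)^m$. ∎

In the rest of this appendix $V(x,u)$ refers to sections at $\theta^1=x$. Put $P=F_1/F_0$. Let $D(u)$ be the length of the interval $\{P>u\}$, which is the projection of $K(u)$. Then $Z_1=\int_0^1D(u)\,du$, and both $D(u)$ and $V(x,u)$ are nonincreasing in $u$.

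We check that the construction is well defined for unimodal $F$. Choose $x_0$ with $V(x_0,\frac12)>0$. For $u\le\frac12$, (G2) gives
$$D(u)\le d|K(u)|/V(x_0,\tfrac12),\qquad V(x,u)\le d|K(u)|/D(\tfrac12).$$
Thus $Z_1$ is finite, and every nonzero section $F^x=F(x,\cdot)$ is integrable. Such a section is unimodal and satisfies our standing assumptions. By induction, all the $Z_i$ are finite.

Write $m_s(F)=E_g(w^s)$ for the moment of the weight constructed from $F$.

LEMMA 2. *Let $F$ be unimodal with a given elimination forest, and let $s\ge2$ be an integer. Then*
$$m_s(F)\le I_s(F)\prod_{i=1}^d b_s(d_i). \tag{15}$$
*If the forest is a tree, then also*
$$m_s(F)\le Z_1^{s-1}\left\{\int_0^1\!\!\int V(x,u)^s\,dx\,du\right\}\prod_{i=2}^d b_s(d_i). \tag{16}$$

*Proof.* Scale $F$ so that $F_0=1$. We use induction on $d$, with $m_s=I_s=1$ in dimension zero.

Suppose first that the forest has several trees. Then $F=\prod_aF^{[a]}$, where the factors depend on disjoint blocks of coordinates and have supremum one. Each is proportional to a section of $F$, so it is unimodal. The ratio $F_i/F_{i-1}$ involves only the block containing $i$. The blocks are therefore sampled independently, and $m_s(F)=\prod_am_s(F^{[a]})$.

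Tonelli's theorem gives
$$I_s(F)=\int\min\{F(x_1),\dots,F(x_s)\}\,dx_1\cdots dx_s ,$$
where each $x_j$ ranges over $\mathbb R^d$. A minimum of products is at least the product of the minima, so $I_s(F)\ge\prod_aI_s(F^{[a]})$. The induction hypothesis now gives (15).

Suppose next that the forest is a tree, so that $d_1=d$. The first coordinate has density $P/Z_1$, whence
$$m_s(F)=Z_1^{s-1}\int P(x)\,m_s(F^x)\,dx .$$
The section $F^x$ has supremum $P(x)$, and $V(x,u)=0$ for $u\ge P(x)$. Therefore
$$I_s(F^x)=\frac1{P(x)}\int_0^{P(x)}V(x,u)^s\,du . \tag{17}$$
Deleting the root leaves an elimination forest for $F^x$. The induction hypothesis and (17) give (16).

To deduce (15), put $M(u)=\int V(x,u)^s\,dx$, which is nonincreasing. Then
$$Z_1^{s-1}\int_0^1M\;\le\;\int_0^1D^{s-1}\int_0^1M\;\le\;\int_0^1D^{s-1}M\;\le\;b_s(d)\int_0^1|K(u)|^s\,du .$$
The first inequality is Jensen's, using $s\ge2$. The second is Chebyshev's. The third is (G3), which applies to the sections of $K(u)$ by (G1). Substitution in (16) completes the induction. ∎

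## Appendix B: Proofs of Theorems 1 and 2

We take Theorem 2 first, since it is used for Theorem 1(c).

*Proof of Theorem 2.* In Lemma 1, $X$ has density $\bar p_i$ and
$$E\{V(X,U)\mid X=x\}=F_i(x)^{-1}\int F(x,y)\,dy .$$
The ratio $\varrho$ on the left of (12) is therefore $E(V\mid X)/E(V)$. Conditional Jensen's inequality and Lemma 1 give (12).

For (13), let $Y$ be standard exponential, and put $t=\log(1/a)$ and $\tau=t^m/m!$. Then
$$\Pr(\theta_i\in A|y)\le E(\varrho-\tau)_++\tau a\le E(Y^m/m!-\tau)_++\tau a=\int_t^\infty\frac{z^me^{-z}}{m!}\,dz ,$$
which is the right side of (13). ∎

*Proof of Theorem 1(a).* Finiteness in the unimodal case was shown in Appendix A. Under $g$, the conditional density of $\theta^{(i+1)}$ given $\theta_i$ is $F/(F_iw_i)$. Hence
$$\int vF\,d\theta^{(i+1)}=F_i(\theta_i)\,E_g(vw_i\mid\theta_i).$$
Taking $v=1$ gives (5) and (7). Taking $i=0$ and dividing by (5) gives (6).

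*Proof of Theorem 1(b).* For $d=1$ we have $W=1$, so let $d\ge2$. Take $(X,U)$ as in Lemma 1 with $i=1$. Its region has area $Z_1$, so (16) reads
$$E_g(w^s)\le Z_1^s\,E\{V(X,U)^s\}\prod_{i=2}^db_s(d_i).$$
Also $E_g(w)=c/F_0=Z_1E\{V(X,U)\}$. Dividing and applying Lemma 1 to the $s$th power proves (8).

For equality, write ${\rm pa}(i)$ for the parent of $i$ and take
$$F(\theta)=G_\beta(\theta^1)\quad\text{on}\quad\Omega=\{\theta:\theta^1>0,\ 0<\theta^i<\theta^{{\rm pa}(i)}\text{ for }i\ge2\}.$$
This function is integrable because $\beta>d$. It belongs to $\mathcal C_\beta$ and has the given elimination tree.

Under $g$, the coordinate $\theta^1$ is distributed as a constant multiple of $Y_{\beta-1}$. Every later profile is constant on $(0,\theta^{{\rm pa}(i)})$. Thus $Z_i=\theta^{{\rm pa}(i)}$ and $\theta^i=U_i\theta^{{\rm pa}(i)}$, where the $U_i$ are uniform on $(0,1)$ and independent of each other and of $\theta^1$. It follows that
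$$w=Z_1\,(\theta^1)^{d-1}\prod_{i=2}^dU_i^{\,d_i-1}.$$
Since $E(U_i^{s(j-1)})/\{E(U_i^{j-1})\}^s=b_s(j)$, equality holds in (8).

For the path, with $\beta=\infty$ and $s=2$, the bound equals
$$\binom{2d-2}{d-1}\prod_{j=1}^{d-1}\frac{j^2}{2j-1}=2^{d-1}(d-1)!\,,$$
which gives (9).

*Proof of Theorem 1(c).* Put $\psi=\log(F_0/F)$, $\psi_i=\log(F_0/F_i)$ and $C(t)=\{\psi<t\}$. Fix $\theta\in\Omega$ and write $a=\psi(\theta)=\|r(\theta)\|^2/2$. Let $\Delta_i(t)$ be the length of the interval
$$\{x:\psi_i(\theta_{i-1},x)<\psi_{i-1}(\theta_{i-1})+t\}.$$
Each $\Delta_i$ is nondecreasing, and $Z_i=\int_0^\infty e^{-t}\Delta_i(t)\,dt$.

Since $\psi_{i-1}(\theta_{i-1})\le a$, this interval lies in the projection onto the $i$th axis of the section of $C(a+t)$ at $\theta_{i-1}$. Applying (G2) to these successive sections gives $\prod_i\Delta_i(t)\le d!\,|C(a+t)|$. By Chebyshev's inequality,
$$w(\theta)\le\int_0^\infty e^{-t}\prod_i\Delta_i(t)\,dt\le d!\,e^a\int_a^\infty e^{-t}|C(t)|\,dt . \tag{18}$$

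By (G1), $|C(t)|^{1/d}$ is nonnegative and concave on $(0,\infty)$, so $|C(t)|/t^d$ is nonincreasing. The probability density $e^{-t}|C(t)|/E_g(w)$ therefore has a nonincreasing ratio to the gamma density of shape $d+1$. Its mass beyond $a$ is consequently at most $e^{-a}\sum_{j=0}^da^j/j!$. Dividing (18) by $E_g(w)$ proves (10).

For (11), note that $k=1/W(\theta^\circ)$. A log-concave density $f$ on the line with distribution function $H$ satisfies
$$f(x)\ge\min\{H(x),1-H(x)\}\sup f, \tag{19}$$
because $f\circ H^{-1}$ is nonnegative and concave on $(0,1)$. Each component of $\theta^\circ$ is the median of a log-concave profile. Hence $F_i/F_{i-1}\ge\frac12$ there, and $\psi(\theta^\circ)\le d\log2$. Inequality (10) now gives $W(\theta^\circ)\le2^dd!$, which is the lower bound on $k$.

For the upper bound, let $p_i$ and $g_i$ be the conditional densities of $\theta^i$ given $\theta^\circ_{i-1}$ under the posterior and under $g$. Both are log-concave, and $W(\theta^\circ)$ is the product of the ratios $p_i/g_i$ at the medians of the $g_i$. For $i=d$ the ratio is one.

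Let $j=d-i+1\ge2$, and consider the two intervals between the median of $g_i$ and its quartiles. Apply (13) to their complements, with $F$ replaced by its section at $\theta^\circ_{i-1}$. Each interval then has $p_i$-probability at least
$$\int_0^{\log(4/3)}\frac{t^{j-1}e^{-t}}{(j-1)!}\,dt\ge\int_0^{1/4}\frac{u^{j-1}}{(j-1)!}\,du=\frac1{4^jj!}=:\gamma_j .$$
So each interval contains a point where $p_i\ge4\gamma_jg_i$. At that point $p_i\ge\gamma_j\sup g_i$, by (19). Log-concavity extends this lower bound to the median, which lies between the two points. Thus $p_i/g_i\ge\gamma_j$ at the median, and multiplying over $i$ completes the proof of (11).

*Proof of Theorem 1(d).* The section $F(\theta_i,\cdot)$ is log-concave, and it is integrable by Appendix A. Its weight is $w_i$ and its correction factor is $k_i(\theta_i)$. Apply (9) and (11) to this section. ∎

## Appendix C: Proof of Theorem 3

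The change from $\theta$ to $z$ multiplies each $Z_i$ by a constant and leaves $W$ and $k$ unchanged, so we work with $z$. By Theorem 1 we may assume that $\delta$ is smaller than a constant depending on $d$. All implied constants below depend only on $d$.

Put $\rho=\delta^{-1/4}$, and take $\delta$ small enough that $\delta(2+\rho)^3\le0.1$. Define $\psi$ and $\psi_i$ as in the proof of Theorem 1(c). Convexity along rays and (14) give $\psi(z)\ge\rho\|z\|/3$ for $\|z\|\ge\rho$. Using (14) again for $\rho/4\le\|z\|\le\rho$, we obtain
$$\psi_i(z_i)\ge\rho\|z_i\|/9\qquad(\|z_i\|\ge\rho/4). \tag{20}$$

Now let $\|z_i\|\le\rho/4$. Every point with $\|z^{(i+1)}\|>1$ has $\psi(z)\ge\|z_i\|^2/2$. This follows from (14) inside the ball of radius $\rho$, and from $\psi\ge\rho^2/3$ outside it. Applying (14) to the remaining points gives
$$\left|\psi_i(z_i)-\tfrac12\|z_i\|^2\right|\le\delta(2+\|z_i\|)^3\qquad(\|z_i\|\le\rho/4). \tag{21}$$

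Suppose that $\|z_{i-1}\|\le\rho/8$, and write $x=z^i$. Where $\|z_i\|\le\rho/4$, (21) shows that
$$F_i/F_{i-1}=e^{-x^2/2}\,[1+O\{\delta(2+\|z_i\|)^3\}].$$
Elsewhere $|x|\ge\rho/8$ and $\psi_{i-1}\le\rho^2/72$, so (20) gives $F_i/F_{i-1}\le e^{-\rho|x|/18}$. Integration yields
$$Z_i=(2\pi)^{1/2}\,[1+O\{\delta(1+\|z_{i-1}\|)^3\}]. \tag{22}$$
The same estimates show that the conditional median of $z^i$ under $g$ lies in $[-1,1]$. They also show that the conditional probability of $|z^i|>\rho/(8\sqrt d)$ is $O(\delta^4)$.

Let $B$ be the cube $\max_i|z^i|\le\rho/(8\sqrt d)$, and put $S=w/(2\pi)^{d/2}$. Considering the first coordinate that leaves this range gives $\Pr_g(B^c)=O(\delta^4)$. On $B$ we have $S-1=O\{\delta(1+\|z\|)^3\}$ by (22), and $g$ is at most a constant times the standard normal density. Hence $E_g\{(S-1)^21_B\}=O(\delta^2)$.

By (14) and (20), $E_g(S)=(2\pi)^{-d/2}\int e^{-\psi}=O(1)$. Theorem 1(b) then gives $E_g(S^4)=O(1)$, and the Cauchy–Schwarz inequality gives $E_g\{(S-1)^21_{B^c}\}=O(\delta^2)$.

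Thus $E_g\{(S-1)^2\}=O(\delta^2)$. It follows that $E_g(S)=1+O(\delta)$ and $\operatorname{var}_g(W)=O(\delta^2)$. Finally, (22) at the conditional medians gives $S(\theta^\circ)=1+O(\delta)$, so $k=E_g(S)/S(\theta^\circ)=1+O(\delta)$. ∎

## Appendix D: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We use the notation of Appendix A. The density of $\rho_1$ is $(2/\pi)^{1/2}\rho^2e^{-\rho^2/2}$. The substitution $u=e^{-\rho^2/2}$ gives, for nonnegative $f$,
$$E\{(\pi/2)^{1/2}D_1\rho_1^{-1}f(\theta^1)\}=\int_0^1\!\!\int_{P(x)>u}f(x)\,dx\,du=\int Pf .$$
Iterating over the coordinates proves the first assertion.

Write $\tilde m(F)=E(\tilde w^2)$ and $B_d=(\pi/2)^d\prod_{j=1}^db_2(j)$. We show by induction that $\tilde m(F)\le B_dI_2(F)$, the case $d=0$ being trivial. The same substitution gives
$$\tilde m(F)=\int_0^1\frac{(\pi/2)^{1/2}}{(-2\log u)^{1/2}}\left\{D(u)\int_{P(x)>u}\tilde m(F^x)\,dx\right\}du .$$
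The first factor is increasing and has integral $\pi/2$. The factor in braces is nonincreasing. Chebyshev's inequality, the induction hypothesis and (17) therefore give
$$\tilde m(F)\le\frac\pi2B_{d-1}\int\frac1{P(x)}\left\{\int_0^{P(x)}D(u)\,du\right\}\left\{\int_0^{P(x)}V(x,u)^2\,du\right\}dx .$$
Applying Chebyshev's inequality on $(0,P(x))$, and then (G3), we obtain
$$\tilde m(F)\le\frac\pi2B_{d-1}\int_0^1D(u)\int V(x,u)^2\,dx\,du\le B_dI_2(F).$$

Lemma 1 with $i=0$ gives $I_2(F)\le\binom{2d}dI_1(F)^2$. The result follows because $E(\tilde w)=I_1(F)$ and $\binom{2d}dB_d=\pi^dd!$. ∎

*Proof of Proposition 2.* For a uniform posterior on a bounded convex set, each profile is constant on an interval. Let $U_i\in(0,1)$ be the relative position of $\theta^i$ in its interval. By equivariance, the conditional distribution of $U_i$ under the scheme depends only on $U_1,\dots,U_{i-1}$. Hence $(U_1,\dots,U_d)$ has a density $\gamma$ that does not depend on the set.

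For $a\in[0,1]^d$, consider the $2d$ points obtained by replacing one coordinate of $a$ by 0 or 1. Let $K_a$ be the interior of their convex hull. Its section at $\theta^1=u$ is a copy of $K_{a^{(2)}}$ scaled by $t(a^1,u)$, where
$$t(b,u)=\min\{u/b,\ (1-u)/(1-b)\}$$
and division by zero gives $+\infty$. Under the uniform posterior on $K_a$, the $U_i$ are therefore independent, with joint density
$$p_a(u)=\prod_{i=1}^d j_i\,t(a^i,u^i)^{j_i-1},\qquad j_i=d-i+1 .$$

For $q\ge2$, direct integration gives
$$(q-1)\int_0^1t(b,u)^q\,db=1-u^q-(1-u)^q .$$
Let $b$ have an atom of mass $1/(q+1)$ at each of 0 and 1, with its remaining mass spread uniformly over $(0,1)$. Then $E\{t(b,u)^q\}=1/(q+1)$ for every $u$.

For $i<d$, choose the $a^i$ independently in this way with $q=2j_i-2$, and fix $a^d$ arbitrarily. Then $E\{p_a(u)^2\}=\prod_jb_2(j)$ for every $u$, and so
$$E\int\frac{p_a^2}{\gamma}=\prod_{j=1}^db_2(j)\int_{(0,1)^d}\frac1\gamma\;\ge\;\prod_{j=1}^db_2(j).$$
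Some $a$ attains at least this average. The integral $\int p_a^2/\gamma$ equals $\int p(\theta|y)^2/g(\theta)\,d\theta$ by a change of variables. Finally, $b_2(1)=1$ and $b_2(j)\ge j/2$. ∎

## References

Alonso-Gutiérrez, D., Bernués, J. and González Merino, B. (2020). An extension of Berwald's inequality and its relation to Zhang's inequality. *J. Math. Anal. Appl.*, **486**, 123875.

Berwald, L. (1947). Verallgemeinerung eines Mittelwertsatzes von J. Favard für positive konkave Funktionen. *Acta Math.*, **79**, 17–37.

Betke, U. and Henk, M. (1993). Approximating the volume of convex bodies. *Discrete Comput. Geom.*, **10**, 15–21.

Borell, C. (1975). Convex set functions in $d$-space. *Period. Math. Hungar.*, **6**, 111–136.

Chen, Y., Dinwoodie, I. H. and Sullivant, S. (2006). Sequential importance sampling for multiway tables. *Ann. Statist.*, **34**, 523–545.

Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2024). Query lower bounds for log-concave sampling. *J. ACM*, **71**.

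Devroye, L. (1984). A simple algorithm for generating random variates with a log-concave density. *Computing*, **33**, 247–257.

Egéa, M., Gu, H., Rudolf, D. and Sprungk, B. (2026). Multi-modal Laplace-based sampling. arXiv:2611.03773.

George, A. (1973). Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.*, **10**, 345–363.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific J. Math.*, **13**, 1251–1279.

Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

Kharroubi, S. A. (2018). Posterior simulation via the exponentially tilted signed root log-likelihood ratio. *Comput. Statist.*, **33**, 213–234.

Kharroubi, S. A. and Sweeting, T. J. (2010). Posterior simulation via the signed root log-likelihood ratio. *Bayesian Analysis*, **5**, 787–816.

Kharroubi, S. A. and Sweeting, T. J. (2016). Exponential tilting in Bayesian asymptotics. *Biometrika*, **103**, 337–349.

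Knuth, D. E. (1975). Estimating the efficiency of backtrack programs. *Math. Comp.*, **29**, 121–136.

Langharst, D. and Putterman, E. (2025). Weighted Berwald's inequality. *Indiana Univ. Math. J.*, **74**.

Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *Proc. 47th IEEE Symposium on Foundations of Computer Science*, 57–68.

Neal, R. M. (2003). Slice sampling. *Ann. Statist.*, **31**, 705–767.

Olsen, R. J. (1978). Note on the uniqueness of the maximum likelihood estimator for the Tobit model. *Econometrica*, **46**, 1211–1215.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, **34**, 335–343.

Ruli, E., Sartori, N. and Ventura, L. (2016). Improved Laplace approximation for marginal likelihoods. *Electron. J. Statist.*, **10**, 3986–4009.

Schillings, C., Sprungk, B. and Wacker, P. (2020). On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems. *Numer. Math.*, **145**, 915–971.

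Sweeting, T. J. (1995). A framework for Bayesian and likelihood approximations in statistics. *Biometrika*, **82**, 1–23.

Sweeting, T. J. (1996). Approximate Bayesian computation based on signed roots of log-density ratios (with discussion). *Bayesian Statistics 5*, 427–444. Oxford University Press.
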